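# On the quadratic convergence of a corrected Newton algorithm for nonsmooth composite optimization under quadratic growth

Claude

*Autonomous unpublished manuscript*

A descent algorithm with second order corrections is given for minimizing explicit compositions of two kinds of maps: those with locally Lipschitz second derivatives, and those that are locally Lipschitz and semialgebraic. If the iterates are bounded and accumulate at a point of quadratic growth, then they converge Q-quadratically. No convexity, strict complementarity or constraint qualification is assumed, and no single multiplier has to satisfy a second order sufficiency condition. Eventually each iteration solves one first order subproblem, which need not be convex if the outer function is not, and otherwise uses only evaluations and linear algebra. For almost every value of a parameter vector, one Hessian per iteration is enough, and replacing it by PSB updates gives Q-superlinear convergence.

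*Key words:* Nonsmooth Optimization, Second Order Correction, Quadratic Growth, Degeneracy, Quadratic Convergence.

## 1. Introduction

The trust region algorithm of Fletcher [12] minimizes

$$\phi(x)=f(x)+h(c(x)),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ and $c$ are smooth and $h$ is polyhedral and convex. When the curvature of $c$ spoils a step (the Maratos effect), the step is repaired by a second order correction. Yuan [23] proved superlinear convergence under four hypotheses: strict complementarity, full rank of the Jacobian of $c$, second order sufficiency, and convergence of the multiplier estimates. With least squares estimates the rate is quadratic. He left open whether PSB updates can replace the second derivatives. His analysis starts from one consequence of the hypotheses, the *quadratic growth condition*

$$\phi(x)\ge\phi(x^*)+\gamma\|x-x^*\|^2\quad\text{for all }x\text{ near }x^*,\qquad\gamma>0. \tag{1.2}$$

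For a smooth function, (1.2) is all that Newton's method needs. We show that it is also enough for nonsmooth composite functions. The step has to be computed differently, because under (1.2) alone Fletcher's algorithm may converge only linearly (Section 3).

We allow any function that is evaluated by a scheme

$$z_i=c_i(x,v_1,\dots,v_{i-1}),\quad v_i=h_i(z_i)\quad(i=1,\dots,p),\qquad \phi(x)=f(x,v_1,\dots,v_p). \tag{1.3}$$

All maps are defined on whole Euclidean spaces. Throughout, $f$ and the $c_i$ have locally Lipschitz second derivatives, and the $h_i$ are locally Lipschitz and semialgebraic. This covers (1.1), and any nesting of smooth functions with absolute values, maxima, minima, Euclidean norms, eigenvalues of symmetric matrices and singular values. We let $m$ be the sum of the dimensions of the $z_i$. Norms are Euclidean, or induced by Euclidean norms.

The algorithm combines a first order step with a Newton step. Let $x^{(k)}$ be the current iterate. Replace $f$ and the $c_i$ by their linear Taylor polynomials about the arguments that they receive at $x^{(k)}$, and let $\psi^{(k)}(d)$ be the value that (1.3) then gives at $x^{(k)}+d$. Since the $h_i$ are locally Lipschitz, induction on $i$ shows that

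$$|\psi^{(k)}(d)-\phi(x^{(k)}+d)|\le\kappa\|d\|^2\qquad(\|d\|\le1), \tag{1.4}$$

where $\kappa$ is independent of $k$ if the iterates are bounded. Given $\sigma>0$ and a fixed $\beta\in(0,1]$, the first order step is any $d^{(k)}$ with $\|d^{(k)}\|\le1$ whose predicted reduction $\Delta^{(k)}=\psi^{(k)}(0)-\psi^{(k)}(d^{(k)})$ satisfies

$$\Delta^{(k)}\ge\sigma\|d^{(k)}\|^2,\qquad \Delta^{(k)}\ge\beta\max_{\|d\|\le1}\left[\psi^{(k)}(0)-\psi^{(k)}(d)-\sigma\|d\|^2\right]. \tag{1.5}$$

A maximizer of the right hand side has both properties. For (1.1) with convex $h$, finding it is a convex problem.

The Newton step treats as active every kink within a distance $\rho>0$. A *rounding* of a map $h$ is a map $\pi$, defined on an open set, such that $\pi$ and $h\circ\pi$ are three times continuously differentiable. Each $h_i$ is supplied with a rule that selects a rounding from $z$ and $\rho$, and that has the following property.

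**(R)** For every $z^*$ there are a rounding $\pi^*$ with $\pi^*(z^*)=z^*$ and a number $\rho^*>0$ such that $\pi^*$ is selected whenever $2\|z-z^*\|\le\rho\le\rho^*$.

For $h(z)=|z|$ or $\|z\|$, select $\pi=0$ if $\|z\|\le\rho$, and otherwise the identity on $\{z\ne0\}$. For the ordered eigenvalues of a symmetric matrix, put consecutive indices in one group if the eigenvalues of $z$ differ by at most $\rho$, and let $\pi$ replace each eigenvalue by the mean of its group. Then $\pi$ and $h\circ\pi$ are analytic wherever the groups stay separated, and (R) follows from Weyl's inequality. The other operations named above can be expressed through these.

A rule exists for every semialgebraic $h$. The domain has a finite partition into $C^4$ manifolds on which $h$ is $C^4$, such that a manifold that meets the closure of another one has smaller dimension [7, Section 4]. Among those within distance $\rho$ of $z$, take one of least dimension, and let $\pi$ be its nearest point map on a tubular neighbourhood. If $\rho^*$ is small, this selects the manifold containing $z^*$.

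Given $x$ and $\rho$, select $\pi_i$ from $z_i(x)$ and $\rho$. Define smooth functions $F$ and $G=(G_1,\dots,G_p)\in\mathbb R^m$ of a variable $y$ by

$$\begin{aligned}&\bar z_i=c_i(y,\bar v_1,\dots,\bar v_{i-1}),\qquad \bar v_i=h_i(\pi_i(\bar z_i)),\\ &G_i(y)=\bar z_i-\pi_i(\bar z_i),\qquad F(y)=f(y,\bar v_1,\dots,\bar v_p).\end{aligned} \tag{1.6}$$

Let $g=\nabla F(x)$ and let $A$ be the Jacobian of $G$ at $x$. For a matrix $B$, let $B_\rho$ be obtained by setting to zero the singular values not exceeding $\rho$, and let $B_\rho^+$ be its pseudoinverse. Put $Q=I-A_\rho^+A_\rho$, $P=I-A_\rho A_\rho^+$ and, for $\xi\in\mathbb R^m$,

$$\lambda(\xi)=-(A_\rho^+)^{\mathrm T}g+P\xi,\qquad W(\xi)=\nabla_x^2L(x,\lambda(\xi)),\qquad L(x,\lambda)=F(x)+\lambda^{\mathrm T}G(x). \tag{1.7}$$

Thus $\lambda(\xi)$ is the least squares multiplier estimate for $A_\rho$ that is nearest to $\xi$.

A list of vectors $\xi_1,\dots,\xi_l$ is fixed in advance. It is *complete* if its affine hull is $\mathbb R^m$. Let $u=-A_\rho^+G(x)$, and form $H$ and $b$ by stacking the blocks

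$$QW(\xi_j)Q\qquad\text{and}\qquad Q\left[g+A^{\mathrm T}\lambda(\xi_j)+W(\xi_j)u\right]\qquad(j=1,\dots,l). \tag{1.8}$$

It is essential that $A^{\mathrm T}$ is not truncated here. The step and its two second order corrections are

$$s=u-H_\rho^+b,\qquad y_0=x+s,\qquad y_{j+1}=y_j-A_\rho^+G(y_j)\quad(j=0,1). \tag{1.9}$$

We call $y(x,\rho)=y_2$ the *Newton point*. It does not exist if some rounding is needed outside its domain. Starting from any $x^{(1)}$ and any $\sigma>0$, the $k$-th iteration is as follows.

**Algorithm**

*Step 1.* Find $d^{(k)}$ satisfying (1.5). Stop if $\Delta^{(k)}=0$.

*Step 2.* If $\phi(x^{(k)})-\phi(x^{(k)}+d^{(k)})<\frac12\Delta^{(k)}$, double $\sigma$ and return to Step 1.

*Step 3.* Set the trust region bound $\rho^{(k)}=(\Delta^{(k)})^{1/4}$ and compute $y=y(x^{(k)},\rho^{(k)})$.

*Step 4.* If $y$ exists, $\|y-x^{(k)}\|\le\rho^{(k)}$ and $\phi(y)\le\phi(x^{(k)}+d^{(k)})$, set $x^{(k+1)}=y$. Otherwise set $x^{(k+1)}=x^{(k)}+d^{(k)}$.

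Hypotheses like those of [23] have since been weakened in several ways. Local Newton theories based on a unique multiplier are given in [4, 6, 18]. Stabilized methods [21] allow many multipliers, and Hang and Sarabi [15] extend them to convex piecewise linear-quadratic $h$, leaving nonpolyhedral problems and globalization open. Izmailov and Solodov [16] and Wright [22] identify an equality constrained problem and treat its rank deficiency. With one multiplier, our step is close in spirit to that of [16], which also uses the singular value decomposition. The results of [15, 16, 21, 22] need a starting estimate near a multiplier that satisfies a second order condition by itself.

For nonlinear programs with quadratic growth and the Mangasarian–Fromovitz condition, Anitescu obtains linear convergence from quadratic programs [1], and order $3/2$ from possibly nonconvex quadratically constrained subproblems [2]. Gebken and Ulbrich [13] obtain R-superlinear convergence from a growth condition for finite maxima. They work in a harder black box setting, also with nonconvex subproblems. The quadratically convergent methods of [3, 10], which cover eigenvalue and semidefinite problems, assume conditions of nondegeneracy type. For nested absolute values, Griewank and Walther [14] study the first order step above. They prove linear convergence under linear independence, strict complementarity and second order sufficiency, and quadratic convergence at sharp minima.

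To our knowledge, quadratic convergence under (1.2) alone is new even for (1.1). It rests on the observation that (1.2) passes to an exact penalty function for the problem of minimizing $F$ subject to $G=0$. This forces almost every multiplier of that problem to have a nonsingular reduced Hessian, although none need have a positive definite one.

Section 2 states four lemmas and deduces the theorems. The lemmas are proved in the Appendix.

## 2. The result

Fix $x^*$ and write $\phi^*=\phi(x^*)$. From now on $F$ and $G$ are the functions (1.6) built from the roundings that (R) attaches to the points $z_i(x^*)$.

**Lemma 2.1.** *Near $x^*$ the functions $F$ and $G$ have Lipschitz second derivatives, $G(x^*)=0$, and for some constant $C_0$*

$$|\phi(x)-F(x)|\le C_0\|G(x)\|. \tag{2.1}$$

*There are $C_1,\rho_0>0$ such that these are the functions selected from $x$ and $\rho$ whenever*

$$C_1\|x-x^*\|\le\rho\le\rho_0. \tag{2.2}$$

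The next two lemmas allow some nonisolated minimizers, through the following condition. When $S=\{x^*\}$ it is exactly (1.2).

**(G)** There is an embedded $C^1$ manifold $S$ containing $x^*$, on which $\phi=\phi^*$, $G=0$ and the rank of $A$ is constant, such that $\phi(x)\ge\phi^*+\gamma\operatorname{dist}(x,S)^2$ near $x^*$ for some $\gamma>0$.

For $x^\circ\in S$, a superscript $\circ$ marks quantities computed at $x^\circ$ without truncation, and $T^\circ$ is the tangent space of $S$. At $x^*$ we use a superscript $*$.

**Lemma 2.2.** *Assume (G), and let $x^\circ\in S$ be near $x^*$. Then*

(1) *$g^\circ+A^{\circ\mathrm T}\lambda^\circ(\xi)=0$ for every $\xi$;*

(2) *if $A^\circ v=0$ and $v^{\mathrm T}W^\circ(\xi)v=0$ for every $\xi$, then $v\in T^\circ$;*

(3) *every complete list gives*

$$\ker A^\circ\cap\ker H^\circ=T^\circ; \tag{2.3}$$

(4) *if $S=\{x^*\}$, there is a nonzero polynomial on $\mathbb R^m$ such that (2.3) holds for the one-element list $\{\xi\}$ whenever $\xi$ is not a zero of it.*

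**Lemma 2.3.** *Assume (G), and let (2.3) hold on $S$ near $x^*$. Let $x^\circ$ be a point of $S$ nearest to $x$, and put $e=x-x^\circ$ and $\delta=\|e\|$. If $C_1$ is large enough and $\rho_0$ is small enough, then, uniformly in $x$ and $\rho$ satisfying (2.2),*

(1) *$Q=Q^\circ+O(\delta)$, $\lambda(\xi_j)=\lambda^\circ(\xi_j)+O(\delta)$, and*

$$u=-(I-Q^\circ)e+O(\delta^2),\qquad Q[g+A^{\mathrm T}\lambda(\xi_j)]=Q^\circ W^\circ(\xi_j)e+O(\delta^2);$$

(2) *the step (1.9) satisfies $\|e+s\|=O(\delta^2)$;*

(3) *if the corrections in (1.9) are applied to any vector $s$ with $\epsilon=\|e+s\|\le\delta$, then $y_2$ exists, and*

$$\|y_2-x^\circ\|=O(\epsilon),\qquad \phi(y_2)\le\phi^*+O(\delta^2\epsilon+\epsilon^2).$$

*In particular, there is a constant $C_2$ such that*

$$\|y(x,\rho)-x\|\le2\delta,\qquad \phi(y(x,\rho))\le\phi^*+C_2\delta^4. \tag{2.4}$$

The last lemma plays the part of Lemma 2.2 of [23]. A related result for semialgebraic functions is in [8]. It lets us use a root of $\Delta^{(k)}$ as a threshold, a device taken from [9].

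**Lemma 2.4.** *Assume (1.2). For each $M>0$ there is $\alpha>0$ such that, for all $x$ near $x^*$,*

$$\max_{\|d\|\le\|x-x^*\|}\left[\phi(x)-\phi(x+d)-M\|d\|^2\right]\ge\alpha\|x-x^*\|^2. \tag{2.5}$$

**Theorem 2.5.** *Let the algorithm generate an infinite bounded sequence.*

(1) *The parameter $\sigma$ is doubled only finitely often, and there is $M$ such that every accumulation point $x^*$ is stationary in the sense that*

$$\phi(x^*+d)\ge\phi(x^*)-M\|d\|^2\qquad(\|d\|\le1). \tag{2.6}$$

(2) *If the list is complete and (1.2) holds at an accumulation point $x^*$, then $x^{(k)}\to x^*$, the trust region bound is inactive for all large $k$, and*

$$\|x^{(k+1)}-x^*\|=O(\|x^{(k)}-x^*\|^2),\qquad \phi(x^{(k+1)})-\phi^*=O([\phi(x^{(k)})-\phi^*]^2).$$

(3) *There is a set $N\subset\mathbb R^m$ of measure zero, depending only on (1.3) and the rounding rules, such that (2) also holds for every one-element list $\{\xi\}$ with $\xi\notin N$.*

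**Proof.** By (1.4) and (1.5), the actual reduction differs from $\Delta^{(k)}$ by at most $\kappa\Delta^{(k)}/\sigma$. Hence $\sigma$ is not doubled once $\sigma\ge2\kappa$. Let $M$ be the sum of $\kappa$ and the final value of $\sigma$. Then

$$\phi(x^{(k)})-\phi(x^{(k)}+d)-M\|d\|^2\le\Delta^{(k)}/\beta\qquad(\|d\|\le1). \tag{2.7}$$

Steps 2 and 4 give

$$\phi(x^{(k)})-\phi(x^{(k+1)})\ge\tfrac12\Delta^{(k)}. \tag{2.8}$$

So $\Delta^{(k)}\to0$, and (2.6) follows from (2.7). Moreover $\rho^{(k)}\to0$ and $d^{(k)}\to0$, so $x^{(k+1)}-x^{(k)}\to0$.

Now let (1.2) hold within distance $2\eta$ of an accumulation point $x^*$, and put $e^{(k)}=x^{(k)}-x^*$. The values $\phi(x^{(k)})$ decrease to $\phi^*$. If $k$ is large and $\|e^{(k)}\|\le\eta$, then $\|e^{(k+1)}\|\le2\eta$, and hence

$$\gamma\|e^{(k+1)}\|^2\le\phi(x^{(k+1)})-\phi^*\le\gamma\eta^2.$$

Thus the iterates eventually stay within distance $\eta$ of $x^*$, and (1.2) gives $e^{(k)}\to0$. By Lemma 2.4 and (2.7),

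$$\|e^{(k)}\|^2\le\Delta^{(k)}/(\alpha\beta)=(\rho^{(k)})^4/(\alpha\beta) \tag{2.9}$$

for large $k$. Therefore $\|e^{(k)}\|=o(\rho^{(k)})$, and (2.2) holds on all late iterations. Nothing so far depends on how $y$ is computed.

For a complete list, Lemmas 2.2 and 2.3 apply with $S=\{x^*\}$. By (2.4), the Newton point eventually lies strictly inside the trust region. Step 4 then takes the better of the two trial points, so

$$\gamma\|e^{(k+1)}\|^2\le\phi(x^{(k+1)})-\phi^*\le C_2\|e^{(k)}\|^4\le C_2\gamma^{-2}[\phi(x^{(k)})-\phi^*]^2.$$

This proves (2).

Every point satisfying (1.2) is the unique minimizer of $\phi$ on some ball with rational centre and radius, so there are only countably many such points. Let $N$ be the union of the zero sets that Lemma 2.2(4) attaches to them. For $\xi\notin N$ the preceding argument applies, whichever of these points is the limit. □

The sequence is bounded if $\{x:\phi(x)\le\phi(x^{(1)})\}$ is bounded. If the algorithm stops, the argument for (2.7) shows that its last iterate satisfies (2.6).

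We next remove the second derivatives. Take a one-element list $\{\xi\}$, write $\lambda=\lambda(\xi)$, and let $B_1$ be any symmetric matrix. In Step 3 obtain $s$ from

$$(I-Q)s=u,\qquad Q(g+A^{\mathrm T}\lambda+B_ks)=0, \tag{2.10}$$

and correct it as in (1.9). If (2.10) does not have a unique solution, there is no Newton point, and we take instead any $s\ne0$ with $(I-Q)s=0$ and $QB_ks=0$. In either case put $\hat s=\min[1,\rho^{(k)}/\|s\|]\,s$ and apply the PSB formula

$$\begin{aligned}B_{k+1}&=B_k+\frac{r\hat s^{\mathrm T}+\hat sr^{\mathrm T}}{\|\hat s\|^2}-\frac{(r^{\mathrm T}\hat s)\,\hat s\hat s^{\mathrm T}}{\|\hat s\|^4},\\ r&=\nabla_xL(x^{(k)}+\hat s,\lambda)-\nabla_xL(x^{(k)},\lambda)-B_k\hat s.\end{aligned} \tag{2.11}$$

The update is skipped if $s=0$ or if a required quantity is undefined.

**Theorem 2.6.** *Let $\xi\notin N$. If the algorithm with (2.10)–(2.11) generates an infinite bounded sequence, and (1.2) holds at an accumulation point $x^*$, then $x^{(k)}\to x^*$ Q-superlinearly.*

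**Proof.** The previous proof still gives $e^{(k)}\to0$, (2.7)–(2.9), and (2.2) for large $k$. Putting $d=-e^{(k)}$ in (2.7) and using (2.9), we find $\phi(x^{(k)})-\phi^*=O(\Delta^{(k)})$. By (2.8), the differences $\phi(x^{(k)})-\phi^*$ therefore decrease at least geometrically. They bound $\frac12\Delta^{(k)}$, so $\sum(\rho^{(k)})^2<\infty$.

We now use the standard estimate for the PSB formula [5, 19]. Let $W^*=W^*(\xi)$, $E_k=B_k-W^*$, $w=s/\|s\|$ and $\Pi=I-ww^{\mathrm T}$. By Lemma 2.3(1), the vector $a=r/\|\hat s\|+E_kw$ is $O(\rho^{(k)})$. Formula (2.11) can be written

$$E_{k+1}=\Pi E_k\Pi+\left[aw^{\mathrm T}+wa^{\mathrm T}-(a^{\mathrm T}w)ww^{\mathrm T}\right].$$

The two terms are orthogonal in the Frobenius inner product, so

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_kw\|^2+2\|a\|^2.$$

For large $k$ the update is skipped only if $s=0$. Summation thus gives $E_ks=o(\|s\|)$, and hence $QB_ks=Q^*W^*s+o(\|s\|)$.

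By (2.3), the linear map $Jv=((I-Q^*)v,\ Q^*W^*v)$ is injective. On iterations where (2.10) is not uniquely solvable we have $s\ne0$ and $Js=o(\|s\|)$, so there are only finitely many of them. On the others, Lemma 2.3(1) gives

$$J(e^{(k)}+s)=O(\|e^{(k)}\|^2)+o(\|s\|),$$

whence $\|e^{(k)}+s\|=o(\|e^{(k)}\|)$. By Lemma 2.3(3), the corrected point lies in the trust region and has value at most $\phi^*+o(\|e^{(k)}\|^2)$. Step 4 and (1.2) now give $\|e^{(k+1)}\|=o(\|e^{(k)}\|)$. □

When the $h_i$ are not convex, (1.5) may be expensive to satisfy. The next theorem shows that the subproblem is not needed near a solution if all thresholds are tried. It also covers the nonisolated minimizers of (G). Call $y$ *acceptable* at $x$ if $\phi(y)\le\phi(x)-\|y-x\|^3$.

**Theorem 2.7.** *Let the list be complete and assume (G). Then $x^*$ has a neighbourhood $U$ with the following property. Let $\{x^{(k)}\}$ be any sequence such that $x^{(k+1)}$ is acceptable at $x^{(k)}$, and $\phi(x^{(k+1)})\le\phi(y)$ for every acceptable Newton point $y=y(x^{(k)},\rho)$, $\rho>0$. If some iterate lies in $U$, then either $\phi(x^{(k)})<\phi^*$ for some $k$, or the sequence converges to a point of $S$ and*

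$$\operatorname{dist}(x^{(k+1)},S)=O(\operatorname{dist}(x^{(k)},S)^2).$$

**Proof.** Choose a closed ball $V$ with centre $x^*$ and radius $\eta$ so small that $\bar S\cap V\subset S$, that the growth inequality and (2.2) with $\rho=\rho_0$ hold on $V$, and that $C_2\eta^2\le\gamma/8$ and $8\eta\le7\gamma/8$. For $x\in V$ and $y=y(x,\rho_0)$, (2.4) gives

$$\phi(x)-\phi(y)\ge\tfrac78\gamma\delta^2\ge8\delta^3\ge\|y-x\|^3,$$

so $y$ is acceptable.

Put $\delta_k=\operatorname{dist}(x^{(k)},S)$ and $\epsilon_k=\phi(x^{(k)})-\phi^*$, and suppose that $\epsilon_k\ge0$ for all $k$. If $x^{(k)}\in V$, then

$$\epsilon_{k+1}\le C_2\delta_k^4\le\epsilon_k/8,\qquad \|x^{(k+1)}-x^{(k)}\|\le\epsilon_k^{1/3}.$$

Hence the sequence cannot leave $U=\{x:\|x-x^*\|+2|\phi(x)-\phi^*|^{1/3}<\eta\}$, and its step lengths are summable. Finally, $\gamma\delta_{k+1}^2\le\epsilon_{k+1}\le C_2\delta_k^4$ and $\epsilon_k\to0$. □

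With the explicit rules of Section 1, the roundings change at most $m$ times as $\rho$ increases. For each choice there are at most $n+1$ truncations of $A$, and for each of these at most $n+1$ truncations of $H$. So an iteration in Theorem 2.7 needs at most $(m+1)(n+1)^2$ Newton points, and it never enumerates the smooth pieces of $\phi$.

**Corollary 2.8.** *Consider the problem of minimizing $f(x)$ subject to $c(x)\in K$, where $K$ is closed and semialgebraic, and let $X$ be its feasible set. Suppose that $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ for $x\in X$ near $x^*\in X$, and that $\operatorname{dist}(x,X)\le\mu\operatorname{dist}(c(x),K)$ near $x^*$, where $\gamma,\mu>0$. Then, for all large $\nu$, the function $\phi=f+\nu\operatorname{dist}(c(\cdot),K)$ has quadratic growth at $x^*$. Hence Theorems 2.5 and 2.6 apply to bounded sequences of iterates that accumulate at $x^*$.*

**Proof.** Let $\ell$ be a local Lipschitz constant of $f$, let $\nu\ge\mu(\ell+1)$, and let $x'$ be a point of $X$ nearest to $x$. For $x$ near $x^*$,

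$$\phi(x)\ge f(x')+\|x-x'\|\ge\phi^*+\gamma\|x'-x^*\|^2+\gamma\|x-x'\|^2\ge\phi^*+\tfrac12\gamma\|x-x^*\|^2.\quad\square$$

The corollary includes nonlinear semidefinite programs with quadratic growth and Robinson's constraint qualification, which implies the assumed error bound. The set $K$ may also describe complementarity or rank constraints.

## 3. Discussion

A small example shows why the step must differ from Fletcher's. Let

$$\phi(x)=|x_1^2-x_2^2|+|2x_1x_2|\ge\|x\|^2. \tag{3.1}$$

This has the form (1.1) with $f=0$. For $x\ne0$ the Jacobian of $c$ is nonsingular, so the least squares multiplier of [23] is zero, and so is the model Hessian. If the first trust region contains $-x^{(1)}/2$, every step of Fletcher's algorithm is $-x^{(k)}/2$, the ratio of actual to predicted reduction is $3/4$, and the radius is never reduced. The convergence is linear.

No multiplier satisfies second order sufficiency in this example, because the Jacobian vanishes at the solution and every Hessian of the Lagrangian has trace zero. Under (2.2), however, our construction gives $F=0$, $G=c$, $A_\rho=0$, $\lambda(\xi)=\xi$ and

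$$W(\xi)=2\begin{pmatrix}\xi'&\xi''\\ \xi''&-\xi'\end{pmatrix},\qquad A^{\mathrm T}\xi=W(\xi)x,\qquad \xi=(\xi',\xi'').$$

For every $\xi\ne0$ the step is $s=-x$, once $\rho<2\|\xi\|$. It goes to a saddle point of the Lagrangian. In general the multipliers in (1.7) need not satisfy any sign condition or belong to a subdifferential. Their only task is to supply regular equations that hold at $x^*$, while descent is judged by $\phi$.

The corrections serve the same purpose as in [12, 23]. Without them, the proof gives only $\phi(x+s)-\phi^*=O(\delta^2)$, which does not ensure a decrease. One correction gives $O(\delta^3)$. The second gives $O(\delta^4)$, so that every nearby point with a smaller value is also within $O(\delta^2)$ of the solution set.

A complete list costs at least $m+1$ Hessians per iteration, and the stacked system (1.8) then resembles one step of deflation for singular equations [17]. For isolated minimizers, a single $\xi$ drawn once from a distribution with a density suffices with probability one. The conditions on $G$ and $A$ in (G) hold automatically when $S$ is an orbit of a compact group of linear transformations of $x$ that leave $f$ and the $c_i$ unchanged. Rotations in matrix factorization problems are an example.

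The results have limits. They need the scheme (1.3) and its rounding rules, so they are not black box results. They are asymptotic, and $\rho_0$ is small when $A^*$ or $H^*$ has a small nonzero singular value or an inactive kink is close. No numerical experiments are reported. Solution sets along which the active structure changes are not covered. Finally, Theorem 2.6 concerns the present algorithm, and does not decide whether PSB updates succeed in Fletcher's.

## Appendix – Proofs of Lemmas 2.1–2.4

**Proof of Lemma 2.1.** Each rounding fixes $z_i(x^*)$. By induction, (1.3) and (1.6) generate the same values at $x^*$. Hence $G(x^*)=0$, and near $x^*$ the functions $F$ and $G$ are compositions of maps with Lipschitz second derivatives.

Run both schemes at one point near $x^*$. For a suitable constant $C$,

$$\|\bar z_i-z_i\|\le C\sum_{j<i}\|\bar v_j-v_j\|,\qquad \|\bar v_i-v_i\|\le C(\|G_i\|+\|\bar z_i-z_i\|).$$

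By induction $\bar v_i-v_i=O(\|G\|)$ for every $i$, which gives (2.1). The last assertion follows from (R), because each $z_i(\cdot)$ is locally Lipschitz. □

**Proof of Lemma 2.2.** We omit the superscript $\circ$ except on $x^\circ$. By (G) and (2.1),

$$F(y)+C_0\|G(y)\|\ge\phi^*+\gamma\operatorname{dist}(y,S)^2 \tag{A.1}$$

for $y$ near $x^\circ$. Also $F(x^\circ)=\phi^*$ and $G(x^\circ)=0$.

If $Av=0$, putting $y=x^\circ+tv$ in (A.1) gives $tg^{\mathrm T}v+O(t^2)\ge0$ for both signs of $t$. So $g$ is orthogonal to $\ker A$, that is, $g=A^{\mathrm T}(A^+)^{\mathrm T}g$. Since $A^{\mathrm T}P=0$, (1) follows.

To prove (2), let $q=G''(x^\circ)[v,v]\in\mathbb R^m$. The hypothesis says that

$$v^{\mathrm T}\nabla^2F(x^\circ)v-g^{\mathrm T}A^+q+\xi^{\mathrm T}Pq=0\quad\text{for all }\xi.$$

Hence $Pq=0$, and the vector $w=-A^+q$ satisfies

$$Aw+q=0,\qquad g^{\mathrm T}w+v^{\mathrm T}\nabla^2F(x^\circ)v=0.$$

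Along the parabola $y(t)=x^\circ+tv+\frac12t^2w$ we therefore have $G=O(|t|^3)$ and $F=\phi^*+O(|t|^3)$. By (A.1), $\operatorname{dist}(y(t),S)=o(|t|)$, so $v\in T$.

To prove (3), first let $Av=0$ and $Hv=0$. Then $Qv=v$, so $v^{\mathrm T}W(\xi_j)v=0$ for every $j$. As $W(\xi)$ is affine in $\xi$ and the list is complete, (2) gives $v\in T$.

Conversely, let $v\in T$. Then $Av=0$, because $G$ vanishes on $S$. Let $x'\to x^\circ$ in $S$, and mark quantities at $x'$ by primes. The rank of $A$ is constant on $S$, so $\lambda'(\xi)\to\lambda(\xi)$. Applying (1) at both points, we obtain

$$0=g'+A'^{\mathrm T}\lambda'(\xi)=W(\xi)(x'-x^\circ)+A^{\mathrm T}[\lambda'(\xi)-\lambda(\xi)]+o(\|x'-x^\circ\|).$$

Multiply by $Q$, use $QA^{\mathrm T}=0$, and let $x'$ approach along a curve with tangent $v$. This gives $QW(\xi)v=0$ for every $\xi$, so $Hv=0$.

For (4) we use a classical argument on matrices of maximal rank (compare [11]). There is nothing to prove if $\ker A=\{0\}$. Otherwise let the columns of $Z$ be an orthonormal basis of $\ker A$, and put $R(\xi)=Z^{\mathrm T}W(\xi)Z$. For the list $\{\xi\}$, (2.3) says that $\det R(\xi)\ne0$.

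Suppose that this polynomial vanishes identically. Choose $\xi_0$ so that $R_0=R(\xi_0)$ has the largest possible rank, and let $v$ be a unit vector with $R_0v=0$. For any $\xi$, consider the quadratic form of

$$R(\xi_0+t(\xi-\xi_0))=R_0+t[R(\xi)-R_0]$$

on the space spanned by $v$ and the range of $R_0$. In an orthonormal basis its determinant is

$$t\,D\,v^{\mathrm T}R(\xi)v+O(t^2),$$

where $D\ne0$ is the product of the nonzero eigenvalues of $R_0$, and $D=1$ if there are none. The space has dimension $\operatorname{rank}R_0+1$, so the determinant is zero for all $t$. Hence $v^{\mathrm T}R(\xi)v=0$ for every $\xi$. By (2), $Zv\in T=\{0\}$, which is a contradiction. □

**Proof of Lemma 2.3.** We need one fact on truncation. Suppose that the nonzero singular values of $B^\circ$ are at least $3\omega$, and that $\|B-B^\circ\|\le\rho\le\omega$. By Weyl's inequality, $B_\rho$ has the same rank as $B^\circ$, its nonzero singular values are at least $2\omega$, and $\|B_\rho-B^\circ\|\le2\|B-B^\circ\|$. Matrices $X$ and $Y$ of equal rank satisfy $\|X^+-Y^+\|\le2\|X^+\|\,\|Y^+\|\,\|X-Y\|$ (Wedin [20]). Therefore

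$$\|B_\rho^+-B^{\circ+}\|\le\omega^{-2}\|B-B^\circ\|. \tag{A.2}$$

By (2.3),

$$\ker H^\circ=(\ker A^\circ)^\perp\oplus T^\circ. \tag{A.3}$$

So both $A^\circ$ and $H^\circ$ are continuous and have constant rank on $S$ near $x^*$. Their nonzero singular values are thus at least $3\omega$ there, for some $\omega>0$. Take $\rho_0\le\omega$.

We have $A-A^\circ=O(\delta)$ and $\delta\le\|x-x^*\|\le\rho/C_1$, so (A.2) applies to $A$ if $C_1$ is large. Then $A_\rho^+$, $Q$, $P$, $\lambda(\xi_j)$, $W(\xi_j)$ and $H$ all differ by $O(\delta)$ from their counterparts at $x^\circ$. After a further increase of $C_1$, (A.2) also gives $H_\rho^+=H^{\circ+}+O(\delta)$.

The estimate for $u$ follows from $G(x)=A^\circ e+O(\delta^2)$. By Lemma 2.2(1),

$$g+A^{\mathrm T}\lambda^\circ(\xi_j)=W^\circ(\xi_j)e+O(\delta^2).$$

Also $QA^{\mathrm T}=O(\delta)$, because $Q^\circ A^{\circ\mathrm T}=0$. Hence $QA^{\mathrm T}[\lambda(\xi_j)-\lambda^\circ(\xi_j)]=O(\delta^2)$, and (1) is proved.

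Substituting (1) in (1.8) gives $b=H^\circ e+O(\delta^2)$. Thus

$$e+s=(Q^\circ-H^{\circ+}H^\circ)e+O(\delta^2).$$

By (A.3), the matrix in parentheses is the orthogonal projector onto $T^\circ$. Since $x^\circ$ is a nearest point of $S$, $e$ is orthogonal to $T^\circ$. This proves (2).

For (3), put $e_j=y_j-x^\circ$, so that $\|e_0\|=\epsilon$. Since $G(x^\circ)=0$, we have $e_{j+1}=O(\|e_j\|)$. Hence all three points exist if $\rho_0$ is small, $e_j=O(\epsilon)$, and $G(y_j)=A^\circ e_j+O(\epsilon^2)$. Using $A^\circ A^{\circ+}A^\circ=A^\circ$, we find

$$A^\circ e_{j+1}=A^\circ(A^{\circ+}-A_\rho^+)A^\circ e_j+O(\epsilon^2)=O(\delta\|A^\circ e_j\|+\epsilon^2).$$

Two applications show that $A^\circ e_2$, and therefore $G(y_2)$, is $O(\delta^2\epsilon+\epsilon^2)$. By Lemma 2.2(1),

$$F(y_2)-\phi^*=g^{\circ\mathrm T}e_2+O(\epsilon^2)=-\lambda^\circ(0)^{\mathrm T}A^\circ e_2+O(\epsilon^2).$$

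Now (2.1) gives (3). Finally, (2) and (3) give (2.4) when $\rho_0$ is small enough. □

**Proof of Lemma 2.4.** We may assume that $x^*=0$ and $\phi^*=0$. Replace $f$ and the $c_i$ in (1.3) by their quadratic Taylor polynomials about the arguments that they receive at $x^*$. The resulting function $\tilde\phi$ is semialgebraic, and the induction that gives (1.4) shows that

$$\phi(x)-\tilde\phi(x)=O(\|x\|^3). \tag{A.4}$$

Let $D(x)\ge0$ be the left hand side of (2.5). Suppose that the lemma is false. Then there are points $x_j=t_jw_j$ with $t_j\downarrow0$, $\|w_j\|=1$, $w_j\to w$ and $D(x_j)=o(t_j^2)$. The choice $d=-x_j$ shows that $\phi(x_j)\le(M+o(1))t_j^2$.

Fix $\theta\in(0,\frac13]$ with $9M\theta<\gamma/4$, and define

$$\chi(t)=t^{-2}\min\{\phi(tw'):\|w'-w\|\le\theta\}.$$

The same expression with $\tilde\phi$ is a semialgebraic function of $t$. It is therefore monotone for small $t>0$ [7, Section 4], and has a limit, possibly infinite, as $t\downarrow0$. By (A.4), $\chi(t)$ has the same limit $\chi_0$. Condition (1.2) gives $\chi_0\ge\gamma(1-\theta)^2\ge\gamma/4$. Since $\chi(t_j)\le\phi(x_j)/t_j^2$ for large $j$, the limit is finite.

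Let $x_j'=(1-\theta)t_jw_j'$ attain the minimum that defines $\chi((1-\theta)t_j)$. For large $j$,

$$\|x_j'-x_j\|\le t_j(2\theta+\|w-w_j\|)\le3\theta t_j\le t_j.$$

So $d=x_j'-x_j$ is admissible in (2.5), and

$$D(x_j)/t_j^2\ge\chi(t_j)-(1-\theta)^2\chi((1-\theta)t_j)-9M\theta^2.$$

The right hand side tends to $(2\theta-\theta^2)\chi_0-9M\theta^2\ge\theta(\gamma/4-9M\theta)>0$. This contradicts $D(x_j)=o(t_j^2)$. □
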